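\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!60!black,citecolor=blue!60!black,urlcolor=blue!60!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bx}{\mathbf{x}}

\title{A Pigeonhole Proof of Greedy Optimality for Online\\ Estimation of Independent Bernoulli Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider an agent that reports estimates of the biases of $n$ coins at every time step but can observe only one coin per step. Satsangi showed that, among all fixed sequences of actions, the greedy sequence has the least cumulative mean squared error. Existing proofs rearrange an optimal solution into the greedy one, or establish a ranking or threshold property of all the greedy choices taken together. We give a simpler, self-contained proof that looks at one choice in isolation. By the pigeonhole principle, whatever the agent has done so far, some action lowers its error by at least as much as the least attainable error falls in that step. Adding up these inequalities proves the theorem, for all biases, horizons and tie-breaking rules.
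\end{abstract}

\section{Introduction}
This paper gives a short proof that greedy selection is optimal for monitoring $n$ independent coins. In this problem, which Satsangi \cite{satsangi2026} introduced as a model of sensor selection, an agent observes one coin per time step and pays, at every step, the squared error of its estimates of all the biases. An observation therefore affects every later payment. The main theorem of \cite{satsangi2026} (Theorem~2 there) says that planning ahead is nevertheless of no use: when the biases are known, an optimal sequence of actions is obtained by always taking the largest immediate reward.

The known proofs relate the greedy actions to one another, or match them with the actions of a competing solution. We compare each greedy action with a single number that is the same for all policies, namely the amount by which the least attainable error falls when one more observation is allowed. This comparison needs only one fact about the agent's past: how many observations it has made. We contribute the following.
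\begin{itemize}
    \item We obtain the relation between loss and reward from one telescoping sum, without tracking the times at which each coin is observed (Theorem~\ref{th:equivalence}).
    \item We derive the optimality of the greedy policy (Theorem~\ref{th:greedy}) from one application of the pigeonhole principle (Lemma~\ref{lem:step}). The proof has no case analysis and no invariant, and it uses no result on resource allocation.
\end{itemize}

\section{Related Work} \label{sec:related}
The proof in \cite{satsangi2026} is by \emph{exchange}. It makes an optimal sequence agree with the greedy one position by position, treats replacing an action and swapping two actions as separate cases, and accounts for the shifted observations in each. Remark~1 of that paper points out a second route, which we also take: it suffices to minimize the error at every time step separately. For that minimization, which is the integer form of Neyman allocation \cite{neyman1934}, the remark cites the optimality of marginal allocation \cite{fox1966, wright2012}. The same fact appears as the optimality of the greedy oracle in decaying and rotting bandits \cite{heidari2016, levine2017}.

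The simplest earlier proof of this fact that we know is Wright's proof by \emph{ranking} \cite{wright2012, wright2016}, recently restated for all budgets at once in \cite{morikawa2026}. It expands the error into an array of marginal gains, identifies allocations with selections from the array, and checks that the greedy rule selects the largest entries. Another proof uses a \emph{threshold}, or Lagrange multiplier, that separates the gains taken from those left, and then bounds over-allocated and under-allocated arms in turn; see, for example, \cite[Appendix~A]{nguyen2026}. Remark~\ref{rem:compare} compares these proofs with ours.

Closest to our argument is the augmentation step in the analysis of greedy algorithms on matroids \cite{gale1968, edmonds1971}: a larger solution contains an element that can be added to a smaller one. Its version for functions is due to Murota and Shioura \cite{murota1999} (see \cite[Proposition~2.1(a)]{oki2024}), and our pigeonhole step is the elementary, separable case of it. Bounding the greedy gain at an arbitrary state in terms of an optimum is familiar from submodular maximization \cite{nemhauser1978}, and \cite{seznec2019} bound the rewards of under-pulled arms by the best available reward. We claim none of these ideas, nor the theorem, as new. What we add is a proof in which that single step, applied to two consecutive optimal errors, does all the work.

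\section{Background}
We need one fact from probability. The mean $\hat{p}$ of a fixed number $k$ of independent tosses of a coin with bias $p$ has expectation $p$, and variances of independent variables add, so
\begin{equation} \label{eq:mse}
    \E\big[(p - \hat{p})^2\big] = \mathrm{Var}(\hat{p}) = \frac{p(1-p)}{k}.
\end{equation}

\section{Problem Setting}
We keep the model and notation of \cite{satsangi2026}, and write $[k] = \{1, \dots, k\}$. The $n$ coins, or \emph{arms}, have biases $\bp = \langle p_1, \dots, p_n \rangle \in [0,1]^n$ and variances $\sigma^2_a = p_a(1-p_a)$, and all tosses are independent. As in Theorem~2 of \cite{satsangi2026}, a \emph{policy} for horizon $h \geq 1$ is a fixed sequence $\pi = \langle a_1, \dots, a_h \rangle \in [n]^h$, which may depend on $\bp$ (see Remark~\ref{rem:adaptive}).

The agent starts with one observation of every arm and observes arm $a_t$ at time $t$. After $t$ steps it holds $N_{a,t}$ observations of arm $a$, with mean $\hat{p}_{a,t}$; we write $\bN_t = \langle N_{1,t}, \dots, N_{n,t} \rangle$, or $\bN^{\pi}_t$ to show the policy. The agent reports its estimates before each action, so its loss is
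\begin{equation*}
    L(\bp, h, \pi) = \E\left[ \sum_{t=0}^{h-1} \sum_{a \in [n]} (p_a - \hat{p}_{a,t})^2 \right].
\end{equation*}
The \emph{gain} and the \emph{reward} of arm $a$ at time $t$, and the \emph{value} of $\pi$, are respectively
\begin{equation*}
    r_{t-1}(a) = \frac{\sigma^2_a}{N_{a,t-1}(N_{a,t-1}+1)}, \qquad
    R_t(a) = (h-t)\, r_{t-1}(a), \qquad
    V^{\pi}_h = \sum_{t \in [h]} R_t(a_t).
\end{equation*}

An \emph{allocation for time $t$} is a vector $\bx$ of $n$ positive integers with sum $n+t$; the counts $\bN_t$ of any policy are an example. We call
\begin{equation*}
    F(\bx) = \sum_{a \in [n]} \frac{\sigma^2_a}{x_a}
\end{equation*}
its \emph{error}, and let $F^*_t$ be the least error among the finitely many allocations for time $t$. The only allocation for time $0$ is $\bN_0$, so $F^*_0 = F(\bN_0) = \sum_a \sigma^2_a$.

\section{From Loss to Reward}
Both objectives are determined by the sum of the errors along the policy. This is the identity of \cite[Theorem~1]{satsangi2026}, which we prove directly.

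\begin{theorem} \label{th:equivalence}
Every policy $\pi$ satisfies
\begin{equation*}
    L(\bp, h, \pi) = \sum_{t=0}^{h-1} F(\bN_t) = h F^*_0 - V^{\pi}_h.
\end{equation*}
\end{theorem}
\begin{proof}
The counts are deterministic, so Equation~\eqref{eq:mse} gives the first equality. Since $\frac{1}{k} - \frac{1}{k+1} = \frac{1}{k(k+1)}$, each action lowers the error by exactly its gain:
\begin{equation} \label{eq:telescope}
    F(\bN_t) = F^*_0 - \sum_{s=1}^{t} r_{s-1}(a_s).
\end{equation}
Summing over $t = 0, \dots, h-1$ counts $r_{s-1}(a_s)$ exactly $h-s$ times, which gives the second.
\end{proof}

\section{Greedy Optimality by the Pigeonhole Principle}
We can now state the main theorem of \cite{satsangi2026}.

\begin{theorem} \label{th:greedy}
Let $\pi^g = \langle g_1, \dots, g_h \rangle$ be any policy such that $g_t \in \arg\max_{a \in [n]} R_t(a)$ for all $t \in [h]$, where the rewards use its own counts. Then $V^{\pi^g}_h \geq V^{\pi}_h$ and $L(\bp, h, \pi^g) \leq L(\bp, h, \pi)$ for every policy $\pi$.
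\end{theorem}

The proof rests on the following lemma, which says that some action always keeps pace with the least attainable error.

\begin{lemma} \label{lem:step}
Along any policy, and at any time $t \in [h]$, some arm $a$ has $r_{t-1}(a) \geq F^*_{t-1} - F^*_t$.
\end{lemma}
\begin{proof}
Let $\bx$ be an allocation for time $t$ with error $F^*_t$. It has a larger sum than $\bN_{t-1}$, so $x_a \geq N_{a,t-1} + 1 \geq 2$ for some arm $a$. Lowering $x_a$ by one gives an allocation $\bx'$ for time $t-1$, and hence
\begin{equation*}
    F^*_{t-1} - F^*_t \;\leq\; F(\bx') - F(\bx) \;=\; \frac{\sigma^2_a}{(x_a - 1)\, x_a} \;\leq\; r_{t-1}(a). \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:greedy}]
At each time $s < h$ the factor $h-s$ is positive, so $g_s$ has the largest gain. By Equation~\eqref{eq:telescope} and Lemma~\ref{lem:step}, for $0 \leq t < h$,
\begin{equation*}
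    F\big(\bN^{\pi^g}_t\big) \;\leq\; F^*_0 - \sum_{s=1}^{t} \big(F^*_{s-1} - F^*_s\big) \;=\; F^*_t \;\leq\; F\big(\bN^{\pi}_t\big).
\end{equation*}
Summing over $t$ and applying Theorem~\ref{th:equivalence} gives both claims.
\end{proof}

\begin{remark} \label{rem:compare}
Each proof in Section~\ref{sec:related} first establishes a property of the greedy choices as a whole and then converts it into optimality. In the exchange proof, every greedy prefix extends to an optimal policy. In the threshold proof, one number separates all gains taken from all gains left. The ranking proof, the shortest of the three, expands the error of every allocation in the array $\sigma^2_a / (k(k+1))$, $a \in [n]$, $k \geq 1$, shows that the first $t$ greedy gains are $t$ largest entries of this array, and compares them with the $t$ entries of a competitor. The proof above has no such intermediate property. Lemma~\ref{lem:step} does not mention the greedy policy, and it compares just two gains, both of the same arm. It also says nothing about how optimal allocations for different times are related, so ties and arms of zero variance need no attention.
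\end{remark}

\begin{remark} \label{rem:adaptive}
The claim about values extends to randomized and adaptive agents, since it applies to each realized sequence of actions. The claim about losses does not extend to agents that react to the outcomes they have seen, so the restriction to fixed sequences in \cite{satsangi2026} is needed. Take $\bp = \langle \frac12, 0 \rangle$ and $h = 3$. The greedy policy selects arm~1 at times 1 and 2 and has loss $\frac14 + \frac18 + \frac1{12}$. Consider an agent that selects arm~1 at time~1, and selects it again at time~2 exactly when its two observations of that arm agree. The first two terms are unchanged, and the third becomes $\frac12 \cdot 0 + \frac14 \cdot \frac14 + \frac14 \cdot \frac1{36} = \frac5{72} < \frac1{12}$.
\end{remark}

\subsection{Extensions}
Neither of the following observations is needed for Theorem~\ref{th:greedy}.

\paragraph{Inexact choices.} Taking $\pi = \pi^g$ in the proof of Theorem~\ref{th:greedy} gives $F(\bN^{\pi^g}_t) = F^*_t$ for $t < h$, so $V^{\pi^g}_h = \sum_{t \in [h]} (h-t)(F^*_{t-1} - F^*_t)$. Applying Lemma~\ref{lem:step} along an arbitrary sequence $\pi$ now yields
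\begin{equation} \label{eq:inexact}
    V^{\pi^g}_h - V^{\pi}_h \;\leq\; \sum_{t \in [h]} \Big( \max_{a \in [n]} R_t(a) - R_t(a_t) \Big),
\end{equation}
where the rewards use the counts of $\pi$. Thus gaps measured on a policy's own history, such as those bounded for the upper-confidence-bound policy in \cite{satsangi2026}, control its shortfall in value once they are weighted by $h-t$. Equation~\eqref{eq:inexact} also follows by summing, over all budgets, a more general robustness theorem of Oki and Sakaue \cite[Theorem~3.1]{oki2024}, whose proof is an exchange argument with three cases.

\paragraph{Other errors.} Lemma~\ref{lem:step} uses only that the gain of an arm does not increase with its count. The same proof therefore shows that greedy selection minimizes $\sum_{t=0}^{h-1} \sum_a f_a(N_{a,t})$ whenever each gain $f_a(k) - f_a(k+1)$ is non-increasing in $k$.

\section{Discussion and Future Work}
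We proved the optimality of the greedy policy by removing one observation from an optimal allocation and adding up the resulting inequalities. The argument also explains why no planning is needed: no sequence of past actions can leave the agent without an action that matches the optimum's progress in the next step.

Our results do not bound the squared error of an agent that must learn the biases. Equation~\eqref{eq:inexact} applies to the value of such an agent, but by Remark~\ref{rem:adaptive} the identity between loss and value can then fail. Bounding the discrepancy is a natural next step.

\end{document}
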